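# Rank-Constrained Optimization: The Barvinok–Pataki Rank Is Computationally Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far the rank must be raised before a rank-constrained problem on a spectrahedron becomes tractable. With $p$ linear constraints and a cost of condition number $\kappa$, convex programming and linear algebra give a feasible matrix of rank at most $\sqrt{2p+4}+(2\kappa+1)r$ that is as good as every feasible matrix of rank $r$. Unless P = NP, the leading term cannot be lowered by any constant factor, even for $\kappa=1$. It is also NP-hard to distinguish spectrahedra of order $n$ that contain a rank-one matrix from those that contain no matrix of rank at most $n^{1-\epsilon}$. Gaps with optimal exponents are proved for elliptopes, linear manifolds and graph realization.

## 1 Introduction

We study the problem

$$f_r^*=\inf_{X\in\mathcal M_{\le r}}f(X),\qquad \mathcal M_{\le r}=\{X\in\mathcal M\mid \operatorname{rank}X\le r\},\tag{1}$$

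where $\mathcal M$ is a linear submanifold of $\mathbb R^{m\times n}$ or a spectrahedron

$$\mathcal M=\{X\in\mathbb R^{n\times n}\mid X=X^\top\succeq0,\ \langle A_i,X\rangle=b_i,\ i=1,\dots,p\}.\tag{2}$$

An important example of (2) is the elliptope of correlation matrices, for which $p=n$.

Rank-adaptive methods work on one fixed-rank set at a time and raise the rank when progress stalls. Zhou, Huang, Gallivan, Van Dooren and Absil [1] formulated such a method for general $\mathcal M$, with the aim of keeping the rank small; see also [2]. For $\mathcal M=\mathbb R^{m\times n}$, methods that accumulate at stationary points are now available [3, 4]. Stationarity does not say how much rank is needed to reach a good solution. We therefore ask for which $k\ge r$ the following task can be solved in time polynomial in the size of the data and in $\log(1/\delta)$:

$$\text{find }X\in\mathcal M_{\le k}\text{ with }f(X)\le f_r^*+\delta.\tag{3}$$

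Without linear constraints, the rank needed does not depend on the dimension. If $f$ has condition number $\kappa$ and $\mathcal M=\mathbb R^{m\times n}$, then $k>(2\kappa-1)r$ suffices [5]. A related result holds on the semidefinite cone [6].

For linear costs on (2), Barvinok [7] and Pataki [8] showed that rank $\sqrt{2p}$ suffices. Above this rank, smooth factorized formulations generically have no spurious second-order critical points [9]. Waldspurger and Waters [10] showed that such points can occur slightly below it, even when a rank-one solution exists. Their result limits local search, but leaves open whether another algorithm could use a much smaller rank.

The hardness results known to us are far from $\sqrt{2p}$. Through diagonal matrices, [11] excludes approximating the minimum rank within $2^{\log^{1-\epsilon}n}$, unless NP has quasi-polynomial algorithms. For matrix completion, [12, 13] give gaps between constant ranks. Over finite fields, [14] gives a subpolynomial gap when a rank-one solution is promised.

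This paper makes four contributions. First, we solve (3) on spectrahedra with rank $\sqrt{2p}+O(\kappa r)$. Second, and most importantly, we show that $\sqrt{2p}$ is optimal for all polynomial-time algorithms unless P = NP. The exponent is optimal already for $r=1$, and the constant for $r\le p^\epsilon$. Third, we obtain optimal exponents for the elliptope and for linear manifolds. Finally, we show that the exponent in Barvinok's dimension bound for graph realization is computationally optimal.

The lower bounds encode a path in an exponentially large graph by polynomially many moments. Linear equations of this kind are familiar from occupation measures [15], and recovering atoms from a singular Hankel matrix is Prony's method. The use of power sums and Hankel reconstruction to obtain a polynomial gap without probabilistically checkable proofs appears in [16], for the closest vector problem. The proof for linear manifolds also uses Plaisted's encoding by roots of unity [17].

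Section 2 describes the algorithm. Section 3 states and proves the main results, and Section 4 treats graph realization.

## 2 A Feasible Rank Reduction Algorithm

In this section, (i) $\mathcal M$ is a nonempty spectrahedron (2) and $1\le r\le n$, and (ii) $f$ is $\mu$-strongly convex with $L$-Lipschitz gradient on the symmetric matrices. We write $\kappa=L/\mu$. Throughout, $\|\cdot\|$ is the Frobenius or Euclidean norm.

The algorithm solves a convex relaxation and then lowers the rank without leaving $\mathcal M$. The relaxation uses the squared spectral $r$-support norm [18],

$$\omega_r(Y)=\inf\{\operatorname{tr}(YP^{-1}Y)\mid 0\prec P\preceq I,\ \operatorname{tr}P\le r\}.$$

This function is convex, because $\operatorname{tr}(YP^{-1}Y)$ is jointly convex. It satisfies $\omega_r(Y)\ge\|Y\|^2$. Equality holds if $\operatorname{rank}Y\le r$, as is seen by letting $P$ tend to the projector onto the range of $Y$. Hence

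$$F(Y)=f(Y)+\tfrac\mu2\big(\omega_r(Y)-\|Y\|^2\big)$$

is convex, $F\ge f$, and $\inf_{\mathcal M}F\le f_r^*$.

The reduction step is that of [7, 8], with an upper bound on the eigenvalues as in [19].

**Algorithm 1** Feasible Rank Reduction

1. Find $Y\in\mathcal M$ with $F(Y)\le\inf_{\mathcal M}F+\delta$.
2. Set $K=(2\kappa+1)r$. If $\operatorname{rank}Y\le K$, return $Y$.
3. Choose $\tau>0$ with $\sum_i\min(1,\lambda_i/\tau)=K$, where $\lambda_i$ are the eigenvalues of $Y$.
4. Split $Y=Y_0+Y_1$ spectrally, with the eigenvalues at most $\tau$ in $Y_0$. Set $Z=Y_0$.
5. Let $U\in\mathbb R^{n\times j}$ hold an orthonormal eigenbasis for the eigenvalues of $Z$ in $(0,\tau)$.
6. If $j(j+1)/2\le p+2$, return $X=Y_1+Z$.
7. Find a symmetric $S\ne0$ such that $USU^\top$ is orthogonal to $A_1,\dots,A_p$, $I$ and $\nabla f(Y)$.
8. Replace $Z$ by $Z+\alpha USU^\top$, with the largest $\alpha$ that keeps $0\preceq Z\preceq\tau I$. Go to Step 5.

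Step 1 is a semidefinite program when $f$ is quadratic. The other steps need polynomially many linear solves and eigenvalue decompositions, which we take to be exact. They preserve the constraint residuals if $Y$ is only approximately feasible.

## 3 Main Theoretical Results

**Theorem 1 (Sufficient Rank)** *Alg. 1 executes Step 8 at most $n$ times and returns $X\in\mathcal M$ with*

$$f(X)\le f_r^*+\delta,\qquad \operatorname{rank}X\le\sqrt{2p+4}+(2\kappa+1)r.$$

In the lower bounds, $\epsilon\in(0,1/2)$ is any fixed constant and all input numbers are rationals written in binary. Matrix indices start at $0$, and $E$ is the matrix whose only nonzero entry is $E[0,0]=1$. Each cost $f$ below is a squared distance, so $\kappa=1$.

**Theorem 2 (Spectrahedra)** *Let $f(X)=\|X-E\|^2$, and consider either of the regimes*

- *(a) $r=1$ and $k\ge n^{1-\epsilon}\ge p^{1/2-\epsilon}$;*
- *(b) $r\le p^\epsilon$ and $k\ge(1-\epsilon)\sqrt{2p}$.*

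*Given $r$, $k$, $\delta>0$ and a spectrahedron (2) with $b=0$, it is NP-hard to distinguish the following cases.*

- *Yes: some $X\in\mathcal M_{\le r}$ has $X[0,0]=1$, and $f_r^*\le1-n^{-2}$.*
- *No: every $X\in\mathcal M_{\le k}$ has $X[0,0]=0$, so $f_k^*=f(0)=1$. Moreover, $f(X)\ge1-\frac12n^{-2}$ for every $X\succeq0$ of rank at most $k$ with $\max_i|\langle A_i,X\rangle|\le\delta$.*

**Theorem 3 (Elliptopes)** *Let $\mathcal M$ be the elliptope of order $n$, let $k=\lfloor n^{1/2-\epsilon}\rfloor$, and let $f(X)=\|X-C\|^2$. Given $C$ and $\theta$, it is NP-hard to distinguish $f_3^*\le\theta$ from $f_k^*\ge\theta+1$.*

**Theorem 4 (Linear Manifolds)** *Let $f(X)=\|X-E\|^2$ and $k=\lfloor m^{1-\epsilon}\rfloor$. Given a linear subspace $\mathcal M\subseteq\mathbb R^{m\times n}$ with $m\le n\le m^3$, it is NP-hard to distinguish the following cases.*

- *Yes: some $X\in\mathcal M_{\le2}$ has $X[0,0]=1$, and $f_2^*\le1-1/(mn)$.*
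- *No: every $X\in\mathcal M_{\le k}$ has $X[0,0]=0$, so $f_k^*=f(0)=1$.*

In all three theorems $\mathcal M_{\le r}$ is nonempty, and the cost of a sufficiently accurate solution of (3) separates the two cases. Thus (3) is NP-hard at the stated ranks. For example, the nearest correlation matrix of rank at most three can be matched at rank $\sqrt{2n+4}+9$, but matching it at rank $n^{1/2-\epsilon}$ is NP-hard.

There are two further consequences.

*Rank minimization.* Add the equation $X[0,0]=1$ in Theorems 2(a) and 4. It follows that the minimum rank is NP-hard to approximate within $n^{1-\epsilon}$ on spectrahedra, and within $\min(m,n)^{1-\epsilon}$ on affine spaces. Any feasible matrix achieves the exponent $1$.

*Stationarity and rank increase.* In Theorems 2 and 4 the sets $\mathcal M_{\le j}$ are closed cones, so each is its own tangent cone at $0$. It is therefore NP-hard to distinguish a point that is not stationary on $\mathcal M_{\le r}$ from a global minimizer on $\mathcal M_{\le k}$. The rank increase of [1] projects the gradient onto such a tangent cone. For general $\mathcal M$, even finding a descent direction of much larger rank is NP-hard. We do not claim that these instances have smooth fixed-rank sets, as [1] assumes.

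These are results about high accuracy. The tolerance in Theorem 2 is exponentially small, $C$ in Theorem 3 is exponentially large, and Theorem 4 concerns exact feasibility. When the $A_i$ are positive semidefinite and a fixed relative error in the constraints is allowed, logarithmic rank suffices for feasibility [20]. Inverse-polynomial accuracy is not settled here.

### 3.1 Proof of Theorem 1

It suffices to prove the rank bound and $f(X)\le F(Y)$. Both are clear if the algorithm stops in Step 2. Otherwise $\tau$ exists by continuity, and $S$ exists in Step 7 by a dimension count.

Step 8 changes $Z$ only on the range of $U$, where it moves at least one eigenvalue to $0$ or $\tau$. So $j$ decreases at each pass, and at termination $j\le\sqrt{2p+4}$. The output satisfies

$$X\in\mathcal M,\qquad \operatorname{tr}Z=\operatorname{tr}Y_0,\qquad \langle\nabla f(Y),X-Y\rangle=0.$$

At most $\operatorname{tr}Y_0/\tau$ eigenvalues of $Z$ equal $\tau$. Hence

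$$\operatorname{rank}X\le\operatorname{rank}Y_1+\operatorname{tr}Y_0/\tau+j=K+j.$$

Since $\langle Z,Y_0\rangle\ge0$, we have $\|X-Y\|^2\le\|Z\|^2+\|Y_0\|^2\le2\tau\operatorname{tr}Y_0\le2\tau^2K$. Therefore $f(X)\le f(Y)+L\tau^2K$.

Let $m_i=\min(1,\lambda_i/\tau)$, and let $P$ be admissible in the definition of $\omega_r$. In an eigenbasis of $Y$ we have $(P^{-1})_{ii}\ge1/P_{ii}\ge1$. By the Cauchy–Schwarz inequality,

$$\operatorname{tr}(YP^{-1}Y)-\|Y\|^2\ge\tau^2\sum_im_i^2\Big(\frac1{P_{ii}}-1\Big)\ge\tau^2\Big(\frac{K^2}r-K\Big)=2\kappa\tau^2K.$$

Thus $F(Y)\ge f(Y)+L\tau^2K\ge f(X)$. ∎

### 3.2 A Moment System

All reductions start from the NP-complete problem Exact Cover by 3-Sets [21]. Its input consists of three-element subsets $S_1,\dots,S_s$ of $\{1,\dots,3u\}$. A *cover* is a subfamily that partitions this set. We may assume that $2\le u\le s$ and, by repeating sets, that $s$ exceeds any fixed constant.

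Put $\beta=u+1$ and

$$a_l=\beta^{3u}+\sum_{i\in S_l}\beta^{i-1},\qquad a=u\beta^{3u}+\sum_{i=1}^{3u}\beta^{i-1},\qquad w_l=a_l/a\in(0,1].$$

The weights $w_l$ of a cover sum to $1$. Conversely, suppose $\sum_lc_la_l=a$ with nonnegative integers $c_l$. Since $a<(u+1)\beta^{3u}$, we have $\sum_lc_l\le u$. So no carries occur in base $\beta$, and comparing digits gives a cover.

Let $\Gamma\subseteq a^{-1}\mathbb Z$ be the set of nonnegative integer combinations of the $w_l$. We have shown that

$$\operatorname{dist}(1,\Gamma)\ge1/a\quad\text{if there is no cover.}\tag{4}$$

For an integer $d\ge1$, put $N=(s+1)d+2$ and $T=2N$. The unknowns of the moment system are a scalar $t$ and symmetric matrices $X_1,\dots,X_s$ of order $T+1$. Its equations are

$$X_l[i,j]=X_l[0,i+j]\qquad(1\le l\le s,\ \ 1\le i\le j,\ \ i+j\le T),\tag{5}$$

$$\sum_{l=1}^s\sum_{i=0}^{j-1}\binom ji w_l^{\,j-i}X_l[0,i]=t\qquad(1\le j\le T).\tag{6}$$

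They have $O(sT^2)$ nonzero coefficients in total, each of bit size polynomial in $s$ and $d$.

**Lemma 1** *If there is a cover, then (5)–(6) hold with $t=1$ and $X_l=x_lx_l^\top$ for some $x_l\in[0,1]^{T+1}$.*

*Proof.* Order the cover. For $l$ in the cover, let $z_l$ be the sum of the weights preceding $w_l$, and put $x_l=(z_l^i)_{i=0}^T$. Put $x_l=0$ otherwise. Then (5) is clear. The left side of (6) is the sum of $(z_l+w_l)^j-z_l^j$ over the cover, which telescopes to $1$. ∎

Identify a real polynomial $g$ of degree at most $T$ with its coefficient vector, and let $|g|$ be the sum of the absolute values of its coefficients. Define

$$B_l(g,h)=g^\top X_lh,\qquad \Phi=(24aN^3)^{N^2},\qquad \Lambda=6s\,16^N\Phi^2.$$

The integer $\Lambda$ has bit size polynomial in $s$ and $d$. The next lemma is the central step.

**Lemma 2** *Suppose there is no cover. Let $t$ and $X_1,\dots,X_s\succeq0$ satisfy each equation in (5)–(6) with error at most $\delta\ge0$. Suppose that a real polynomial $q$ with $\deg q\le d$ and $|q|=1$ satisfies*

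$$|B_l(q,g)|\le\delta|g|\quad\text{for all }l\text{ and all }g\text{ of degree at most }T.$$

*Then $t\le\Lambda\delta$.*

*Proof.* We split the roots of an auxiliary polynomial into two classes, interpolate the indicator of one class, and test (6) against the interpolant.

*Step 1: the two classes.* The polynomial

$$Q(z)=z(z-1)\,q(z)\prod_{l=1}^sq(z-w_l)$$

has degree at most $N$. Let $\eta=1/(aN)$. Draw an arc from a complex root $\zeta$ of $Q$ to a root $\zeta'$ whenever

$$|\zeta'-\zeta-w|<\eta\quad\text{for some }w\in\{0,w_1,\dots,w_s\}.$$

Call a root *inner* if it can be reached from $0$, and *outer* otherwise. Both classes are closed under conjugation.

An inner root is reached along fewer than $N$ arcs. It therefore has modulus at most $2N$ and lies at distance less than $1/a$ from $\Gamma$. By (4), the root $1$ is outer. Two further properties follow from the definition of the arcs:

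- an inner root and an outer root are at distance at least $\eta$;
- if $\zeta$ is an inner root of $q$, then every $\zeta+w_l$ is an inner root of $Q$.

*Step 2: the interpolant.* Counting the roots of $Q$ with multiplicity, define the real polynomials

$$Q_1(z)=\prod_{\zeta\text{ inner}}(z-\zeta),\qquad Q_0(z)=\prod_{\zeta'\text{ outer}}\frac{z-\zeta'}{\max(1,|\zeta'|)}.$$

They are coprime. Solve $R_1Q_1+R_0Q_0=1$ with $\deg R_0<\deg Q_1$ and $\deg R_1<\deg Q_0$, and put $\phi=R_0Q_0$. Then $\deg\phi<N$. The polynomial $\phi-1$ vanishes at the inner roots and $\phi$ vanishes at the outer roots, in each case to at least the multiplicity in $Q$. In particular, $\phi(0)=1$ and $\phi(1)=0$.

The linear system for $(R_0,R_1)$ is the Sylvester system, of order at most $N$. Its determinant has modulus

$$\prod_{\zeta\text{ inner}}\ \prod_{\zeta'\text{ outer}}\frac{|\zeta-\zeta'|}{\max(1,|\zeta'|)}\ \ge\ (4aN^2)^{-N^2}.$$

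Indeed, a factor is at least $\eta/(4N)$ if $|\zeta'|\le4N$, and at least $1/2$ otherwise. Since $|Q_1|\le(3N)^N$ and $|Q_0|\le2^N$, Hadamard's inequality bounds every cofactor by $(3N)^{N^2}$. Cramer's rule gives

$$|\phi|\le N2^N(12aN^3)^{N^2}\le\Phi.$$

*Step 3: the differences are squares modulo $q$.* Put $\psi_l(z)=\phi(z+w_l)-\phi(z)$. Let $\zeta$ be a root of $q$ of multiplicity $\sigma$. Both $\zeta$ and $\zeta+w_l$ have multiplicity at least $\sigma$ in $Q$. Hence, modulo $(z-\zeta)^\sigma$, the polynomial $\psi_l$ equals the constant

$$\mathbf 1[\zeta+w_l\text{ is inner}]-\mathbf 1[\zeta\text{ is inner}].$$

By Step 1 this constant is $0$ or $1$. Thus $q$ divides $\psi_l-\psi_l^2$, and we may write

$$\psi_l=\psi_l^2+qg_l,\qquad \deg(qg_l)\le T.\tag{7}$$

Since $0<w_l\le1$, we have $|\psi_l|\le2^N\Phi$. The Mahler measure $M$ is multiplicative and satisfies $M(g)\le|g|\le2^{\deg g}M(g)$ for $g\neq0$. It follows that

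$$|g_l|=|q|\,|g_l|\le2^T|qg_l|\le2\cdot16^N\Phi^2.$$

*Step 4: testing the equations.* By (5), $|B_l(g,h)-B_l(1,gh)|\le\delta|g||h|$ whenever $\deg(gh)\le T$. Using (7), $B_l(\psi_l,\psi_l)\ge0$ and the hypothesis on $q$, we obtain

$$B_l(1,\psi_l)\ge-\delta\big(|\psi_l|^2+2|g_l|\big)\ge-5\cdot16^N\Phi^2\delta.$$

On the other hand, combining the equations (6) with the coefficients of $\phi$ gives

$$\sum_lB_l(1,\psi_l)\le t\big(\phi(1)-\phi(0)\big)+\delta|\phi|\le-t+\Phi\delta.$$

Hence $t\le(\Phi+5s\,16^N\Phi^2)\delta\le\Lambda\delta$. ∎

**Corollary 1** *Suppose there is no cover and $d=sk$. If $X_1,\dots,X_s\succeq0$ have rank at most $k$ and satisfy (5)–(6) with errors at most $\delta$, then $t\le\Lambda\delta$.*

*Proof.* The equations $X_lq=0$ impose at most $sk$ independent conditions on the $d+1$ coefficients of $q$. So they have a solution with $|q|=1$, and Lemma 2 applies. ∎

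From now on, $c$ denotes a sufficiently large integer depending only on $\epsilon$.

### 3.3 Proof of Theorem 2

In both regimes the Yes case will provide $X\in\mathcal M_{\le r}$ with $X[0,0]=1$ and all entries in $[0,1]$. Then $\|X\|\le n$, and $X/n^2\in\mathcal M_{\le r}$ has cost at most $1-n^{-2}$.

For the No case, note that $f(X)\ge1-2X[0,0]$. It suffices to prove $X[0,0]=0$ for feasible matrices of rank at most $k$, and $X[0,0]\le1/(4n^2)$ for approximately feasible ones with $f(X)\le1$.

*Regime (a).* Take $k=s^c$, $d=sk$ and $n=1+s(T+1)$. Name the diagonal blocks of $X$ as $t,X_1,\dots,X_s$, impose (5)–(6), and leave the other entries free. Then $n=O(s^3k)$ and $p\le n^2$, so $k\ge n^{1-\epsilon}\ge p^{1/2-\epsilon}$.

If there is a cover, take $X=xx^\top$ with $x=(1,x_1,\dots,x_s)$ from Lemma 1. If there is none, apply Corollary 1 with error $0$ and with error $\delta=1/(4n^2\Lambda)$.

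*Regime (b).* Take $d=s^c$. Let $G$ be the leading principal submatrix of order $d+1$ of $s^{-1}\sum_lX_l$. Impose (5)–(6) together with the entrywise linear equations expressing

$$X=\operatorname{diag}(t,X_1,\dots,X_s,\underbrace{G,\dots,G}_{s^3\text{ copies}}).$$

Put $k=s^3(d+1)-1$ and $r=2s^4$.

Each equation outside (6) determines a different upper-triangular entry, and none of these entries is in the first row of $X_1$. There are $T$ equations in (6). Hence $p\le n(n+1)/2$, and so $\sqrt{2p}\le n+1$. Since $n-k=O(s^2d)$ and $k\ge s^3d$, we get $k\ge(1-\epsilon)\sqrt{2p}$ for large $s$. Also $p\ge d$, so $r\le p^\epsilon$.

If there is a cover, Lemma 1 gives a feasible matrix with $t=1$, entries in $[0,1]$ and rank at most $1+s+s^4\le r$.

Suppose there is no cover. Let $X\succeq0$ have rank at most $k$, errors at most $\delta\le1$, and $\|X\|\le2$. The last condition holds whenever $f(X)\le1$. The trailing principal submatrix of order $k+1$ is singular, and it differs from $\operatorname{diag}(G,\dots,G)$ by at most $n\delta$ in spectral norm. Hence $\lambda_{\min}(G)\le n\delta$.

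Scale a corresponding eigenvector $q$ so that $|q|=1$. Then $B_l(q,q)\le sn\delta$ for every $l$, and the Cauchy–Schwarz inequality gives

$$|B_l(q,g)|\le\sqrt{2sn\delta}\,|g|.$$

By Lemma 2, $t\le\Lambda\sqrt{2sn\delta}$. This equals $1/(4n^2)$ for $\delta=1/(32sn^5\Lambda^2)$. An exactly feasible matrix can be scaled to have norm at most $2$, and the same argument with error $0$ gives $t=0$. ∎

### 3.4 Proof of Theorem 3

A *vector system* consists of unknown vectors, some of which must have unit length, and homogeneous linear relations among them with rational coefficients. Its size is the number of unknowns plus the number of nonzero coefficients. The dimension of the vectors is not part of the system.

**Lemma 3** *In time polynomial in $s$ and $k$, one can construct a vector system of size $O(s^5k^2)$ and a rational $\gamma>0$ with the following properties.*

1. *If there is a cover, the system has a solution in the closed unit ball of $\mathbb R^3$.*
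2. *If there is no cover, every assignment in $\mathbb R^k$ that respects the unit lengths violates some relation by more than $\gamma$ in norm.*

*Proof.* Take $d=sk$, so that $T=O(s^2k)$. Introduce a unit vector $e$ and vectors $v_{l,i}$ for $1\le l\le s$ and $0\le i\le T$. The Gram matrix of $(v_{l,i})_i$ will play the role of $X_l$.

For each entry $X_l[i,j]$ with $i\le j$, let $y_\pm=(v_{l,i}\pm v_{l,j})/2$. Then $X_l[i,j]=\|y_+\|^2-\|y_-\|^2$. For each of the two vectors $y=y_\pm$, introduce new unknowns $g,g',h$ and require the eight vectors

$$y\pm h,\qquad g\pm h,\qquad g'\pm h,\qquad 2g-e,\qquad 2g'-e\tag{8}$$

to equal eight new unit unknowns. Write $\hat y=(g+g')/2$. Finally, impose (5)–(6) as vector relations, with $X_l[i,j]$ replaced by $\hat y_+-\hat y_-$ and $t$ replaced by $e$. The size is $O(sT^2)=O(s^5k^2)$.

Suppose there is a cover. Let $e_1,e_2,e_3$ be orthonormal, and take $e=e_1$ and $v_{l,i}=x_l[i]e_1$ from Lemma 1. Each $y$ has the form $\xi e_1$ with $|\xi|\le1$. Choose

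$$g,g'=\xi^2e_1\pm\xi\sqrt{1-\xi^2}\,e_2,\qquad h=\sqrt{1-\xi^2}\,e_3.$$

The vectors (8) have unit length, and $\hat y=\xi^2e_1$. Thus $\hat y_+-\hat y_-=x_l[i]x_l[j]e_1$, and all relations hold.

Suppose there is no cover, and put $\gamma=1/(16s2^T\Lambda)$. Assume that an assignment in $\mathbb R^k$ violates each relation by at most $\gamma$. The squared norms of the vectors (8) are then within $3\gamma$ of $1$. Expanding them gives

$$\big|\|y\|^2-\|g\|^2\big|\le6\gamma,\qquad \big|\|g\|^2-\langle e,g\rangle\big|\le\gamma,$$

and likewise for $g'$. So $\langle e,\hat y_+-\hat y_-\rangle$ is within $14\gamma$ of the Gram entry $X_l[i,j]$.

In each equation of (5)–(6), the coefficients of the matrix entries have absolute sum at most $s2^T$. Taking inner products with $e$ therefore shows that the Gram matrices satisfy (5)–(6), with $t=1$ and errors at most $15s2^T\gamma$. They have rank at most $k$, so Corollary 1 gives $1\le15/16$, a contradiction. ∎

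To prove Theorem 3, apply Lemma 3 with $k=s^c$. Replace each unknown of unrestricted length by the average of two new unit unknowns. Every vector in the unit ball of $\mathbb R^3$ is such an average, so both properties are preserved.

We now have $n=O(s^5k^2)$ unit unknowns $u_i$ and relations $\sum_i\rho_j[i]u_i=0$, with $k\ge n^{1/2-\epsilon}$. Put $R=\sum_j\rho_j\rho_j^\top$. The correlation matrices of rank at most $k$ are exactly the Gram matrices $X$ of unit vectors in $\mathbb R^k$, and

$$\langle R,X\rangle=\sum_j\Big\|\sum_i\rho_j[i]u_i\Big\|^2.$$

If there is a cover, this quantity vanishes at some $X\in\mathcal M_{\le3}$. Otherwise it exceeds $\gamma^2$ on all of $\mathcal M_{\le k}$. Take $C=-n^2\gamma^{-2}R$, so that

$$f(X)=\|C\|^2+\|X\|^2+2n^2\gamma^{-2}\langle R,X\rangle.$$

Since $\|X\|\le n$ on the elliptope, the two cases give $f_3^*\le\|C\|^2+n^2$ and $f_k^*\ge\|C\|^2+2n^2$, respectively. Set $\theta=\|C\|^2+n^2$. ∎

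### 3.5 Proof of Theorem 4

Lemma 2 uses positivity, so a different encoding is needed. Let $\pi_1<\dots<\pi_s$ be the first $s$ primes and let $\Pi$ be their product. Following the idea of [17], define

$$\chi_l(z)=\frac1{\pi_l}\sum_{j=0}^{\pi_l-1}z^{j\Pi/\pi_l},\qquad H_0(z)=z^\Pi-1,\qquad H_i=\sum_{l:\,i\in S_l}\chi_l-1\quad(1\le i\le3u).$$

If $z^\Pi=1$, then $\chi_l(z)=0$ when $\pi_l$ divides the order of $z$, and $\chi_l(z)=1$ otherwise. Every pattern of zeros and ones occurs. Hence $H_0,\dots,H_{3u}$ have a common complex root if and only if there is a cover.

These polynomials have $s^{O(1)}$ terms. Write each positive exponent as a product of at most $s$ positive integers not exceeding $\pi_s$. Let $\mathcal P$ be the set of all initial partial products, including $1$ and the exponents themselves. Then $|\mathcal P|=s^{O(1)}$. Put $k=s^c$, $D=2k\pi_s$ and

$$\mathcal I=\{Pj\mid P\in\mathcal P,\ 0\le j\le k\},\qquad \mathcal J=\{i+Pj\mid P\in\mathcal P,\ 0\le i<k,\ 0\le j\le D\}.$$

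Let $\mathcal M$ consist of the matrices $X[x,y]=\nu(x+y)$, with $x\in\mathcal I$ and $y\in\mathcal J$, where $\nu:\mathcal I+\mathcal J\to\mathbb R$ satisfies

$$\sum_Ph_P\,\nu(i+P)=0\qquad(0\le i<k)\tag{9}$$

for each polynomial $\sum_Ph_Pz^P$ among $H_0,\dots,H_{3u}$. This linear space can be constructed in polynomial time. With $m=|\mathcal I|$ and $n=|\mathcal J|$, we have $k<m\le s^{O(1)}k$ and $m\le n\le s^{O(1)}k^2$. So $k\ge m^{1-\epsilon}$ and $n\le m^3$.

If there is a cover, let $z$ be a common root and put $\nu(x)=\operatorname{Re}z^x$. Then $X\in\mathcal M$ has rank at most $2$, entries in $[-1,1]$ and $X[0,0]=1$. Consequently $f(X/(mn))\le1-1/(mn)$.

Suppose there is no cover, and let $X\in\mathcal M_{\le k}$. Call an infinite sequence *$k$-recurrent* if it satisfies a monic linear recurrence with constant coefficients and order at most $k$. We use two standard facts.

- Two $k$-recurrent sequences that agree in their first $2k$ terms are equal, since their difference is $2k$-recurrent.
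- The restriction of a $k$-recurrent sequence to an arithmetic progression is $k$-recurrent. This is the Cayley–Hamilton theorem applied to a power of the companion matrix.

For each $P\in\mathcal P$, the rows $0,P,\dots,kP$ of $X$ are linearly dependent. Normalize the last nonzero coefficient of a dependence to $1$. Reading it in the columns $i+Pj$ shows that, for each $0\le i<k$,

$$\big(\nu(i+Pj)\big)_{j=0}^D\ \text{ is an initial segment of a }k\text{-recurrent sequence.}\tag{10}$$

For $P=1$, reading it in the columns $0,\dots,D+k-1$ gives a $k$-recurrent sequence $\bar\nu$ that agrees with $\nu$ on these indices. We claim that

$$\nu(i+Pj)=\bar\nu(i+Pj)\qquad(P\in\mathcal P,\ 0\le i<k,\ 0\le j\le D).\tag{11}$$

This holds for $P=1$. Suppose it holds for $P$, and let $P'=\ell P\in\mathcal P$ with $\ell\le\pi_s$. For $j<2k$ we have $\ell j\le D$, so (11) holds for $P'$ and these $j$. By (10) and the two facts, it then holds for all $j\le D$. Induction along the partial products proves the claim.

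Let $\Sigma$ be the shift operator on sequences, and let $H$ be one of $H_0,\dots,H_{3u}$. The sequence $H(\Sigma)\bar\nu$ satisfies the same recurrence as $\bar\nu$. By (9) and (11), its first $k$ terms vanish, so it is zero. The polynomials $H_0,\dots,H_{3u}$ have no common root, so they generate the unit ideal. Hence $\bar\nu=0$, and $X[0,0]=\bar\nu(0)=0$. ∎

## 4 Application

We apply Lemma 3 to graph realization. Given a graph with $p$ edges and nonnegative rational lengths $\ell_{ij}$, a realization in $\mathbb R^k$ is a family of points $y_i\in\mathbb R^k$ with $\|y_i-y_j\|=\ell_{ij}$ on every edge. Equivalently, its Gram matrix lies in $\mathcal M_{\le k}$ for the spectrahedron

$$\mathcal M=\{X\succeq0\mid X[i,i]+X[j,j]-2X[i,j]=\ell_{ij}^2\text{ on every edge}\}.$$

Saxe [22] proved that realizability in any fixed dimension is NP-hard. Barvinok [7] proved that a graph realizable in some dimension is realizable in dimension at most $\sqrt{2p}$. The promise of a three-dimensional realization does not allow an efficient algorithm to improve this exponent.

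**Theorem 5 (Graph Realization)** *It is NP-hard to distinguish graphs with $p$ edges that are realizable in $\mathbb R^3$ from those that are not realizable in any dimension at most $p^{1/2-\epsilon}$.*

*Proof.* We simulate the vector system of Lemma 3, with $k=s^c$, using the classical pantograph and braced parallelogram (see [23]). We must check that these work in every dimension.

*Marking a point on an edge.* Suppose the edge $HA$ has length $\ell$, and let $\lambda$ be rational. Join a new vertex $V$ to $H$ and $A$ with lengths $|\lambda|\ell$ and $|1-\lambda|\ell$. These lengths give $\langle V-H,A-H\rangle=\lambda\ell^2$, and hence $\|V-H-\lambda(A-H)\|^2=0$. So they force $V=H+\lambda(A-H)$.

*Forcing an affine combination.* To impose $V=(1-\lambda)A+\lambda B$, join a new vertex $H$ to $A$ and $B$ by edges of length $\ell$. Mark the points

$$A'=H+(1-\lambda)(A-H),\qquad B'=H+\lambda(B-H).$$

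Add edges $VA'$ and $VB'$ of lengths $|\lambda|\ell$ and $|1-\lambda|\ell$. Mark the midpoints of $HA'$ and $B'V$, and join them by an edge of length $|\lambda|\ell$.

In any realization, the vectors $B'-H$ and $V-A'$ and their average all have norm $|\lambda|\ell$. The two vectors are therefore equal, and

$$V=A'+B'-H=(1-\lambda)A+\lambda B.$$

Conversely, any points $A,B,V\in\mathbb R^3$ that satisfy this relation and $\|A-B\|\le2\ell$ extend to a realization of the construction. It uses 13 edges.

*The graph.* Introduce a vertex $O$ as the origin and one vertex for each unknown of the vector system. Join each unit unknown to $O$ by an edge of length $1$. A scalar multiple is an affine combination with $O$, and a sum is twice a midpoint. So the left side of each relation can be built term by term, with a bounded number of edges per coefficient. Join the resulting vertex to $O$ by an edge of length $0$. Use throughout one integer $\ell\ge1$ that bounds the absolute sum of the coefficients of every relation.

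The graph has $p=O(s^5k^2)$ edges, so $k\ge p^{1/2-\epsilon}$. If there is a cover, take the solution from Lemma 3. All its terms and partial sums lie in the ball of radius $\ell$ about $O$, so it extends to a realization in $\mathbb R^3$. If there is no cover, a realization in $\mathbb R^k$ would solve the vector system exactly, contradicting Lemma 3. ∎
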